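# Randomization, Mindchanges and Additional Information: The Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds, Karpinski and Smith proved that two generalizations of finite identification are incompatible. A class that is finitely identifiable with probability above 1/2, and also finitely identifiable from an upper bound on the minimal index, is finitely identifiable outright. We determine the full extent of this phenomenon. Suppose that a class is finitely identifiable with probability $p$, and identifiable from an index bound with $a$ mindchanges. For all $a$ and $n$ we find the exact threshold for $p$ above which an unaided deterministic machine needs only $n$ mindchanges. The threshold is a computable rational number. It equals $1/(n+2)$ for $a=0$ and $2/(n+3)$ for $a=1$, and the earlier theorem is the case $a=n=0$. With no assumption about index bounds, the optimal number of mindchanges is $4/p-O(\log(1/p))$. Every finite $a$ lowers the constant 4.

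## 1 Introduction

In inductive inference, which began with Gold [Go 67], a machine reads the values of a recursive function and tries to find a program for it. A machine restricted to a single conjecture can be strengthened by allowing it to revise the conjecture, to toss coins, or to use an upper bound on the least program for the target. This paper settles how many revisions are needed for a class that can be learned in each of the other two ways.

We first fix notation. Let $\varphi$ be a Gödel numbering, $\mathcal R$ the set of total recursive functions, and $\min_\varphi f$ the least index of $f$. A string $\sigma$ of natural numbers is regarded as a function on $\{0,\dots,|\sigma|-1\}$. A machine reads $f(0),f(1),\dots$ and outputs conjectures, consecutive ones being distinct. Its computation *on $\sigma$* consists of its first $|\sigma|$ steps, in which it reads nothing beyond $\sigma$. Throughout, $\mathcal U\subseteq\mathcal R$ and $0<p\le1$.

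**Definition 1.1** *$\mathcal U\in EX_n$ if some machine, on every $f\in\mathcal U$, outputs between $1$ and $n+1$ conjectures, the last of which computes $f$. We put $FIN=EX_0$.*

**Definition 1.2** *Let $a\in\mathbb N\cup\{\infty\}$. Then $\mathcal U\in EX^+_a$ if there is a machine $F$ with the following property. For every $f\in\mathcal U$ and $b\ge\min_\varphi f$, the machine $F(b,\cdot)$ outputs on $f$ a finite nonempty sequence of at most $a+1$ conjectures, the last of which computes $f$. We put $FIN^+=EX^+_0$.*

**Definition 1.3** *$\mathcal U\in randEX_m(p)$ if some machine with a fair coin, on every $f\in\mathcal U$, has probability at least $p$ of making between $1$ and $m+1$ conjectures, the last of which computes $f$. We put $randFIN(p)=randEX_0(p)$.*

Our starting point is the following incompatibility theorem.

**Theorem 1 (Freivalds, Karpinski, Smith [FKS 96, Theorem 13])** *If $p>1/2$, then $FIN^+\cap randFIN(p)=FIN$.*

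At the other end of the scale, the assumption about additional information is vacuous.

**Theorem 2 (Freivalds, Wiehagen [FW 79])** *$\mathcal R\in EX^+_\infty$.*

Our main result, Theorem 6, gives computable rational numbers $\pi(a,n)$ such that, for all $a$, $n$ and $p$,

$$EX_a^+\cap randFIN(p)\subseteq EX_n\quad\Longleftrightarrow\quad p>\pi(a,n).$$

Write $n_a(p)$ for the least $n$ for which this inclusion holds. Figure 1 shows its behavior, with asymptotics taken as $p\to0$. For $a\ge2$ the thresholds are given by finitely many linear programs, and we do not obtain a closed formula.

| $a$ | $\pi(a,n)$ | $n_a(p)$ |
|---|---|---|
| $0$ | $1/(n+2)$ | $\lfloor 1/p\rfloor-1$ |
| $1$ | $2/(n+3)$ | $\lfloor 2/p\rfloor-2$ |
| $2\le a<\infty$ | $2/3,\ 6/11,\ \dots$ | $(\lambda_a+o(1))/p$, where $4-O(\frac{\log a}{a})\le\lambda_a\le4-\frac2{a+1}$ |
| $\infty$ | $2/3,\ 6/11,\ \dots$ | $4/p-O(\log(1/p))$ |

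*Figure 1. Thresholds and optimal numbers of mindchanges.*

## 2 Randomized finite identification and a game on weights

We begin with earlier work on randomized machines. The first threshold in the last row of Figure 1 is classical.

**Theorem 3 (Freivalds [Fre 79])** *$randFIN(p)=FIN$ if and only if $p>2/3$.*

The same paper finds all the points above $1/2$ at which $randFIN(p)$ changes. Below $1/2$ the hierarchy becomes irregular [DKV 92, DK 97]; see the survey [Amb 99]. Probabilistic machines and teams with bounded mindchanges are compared in [DK 93, KV 95]. The inclusion $randFIN(\frac{n+1}{2n+1})\subseteq EX_n$ is Theorem 5 of [FKS 96]. Individual thresholds for $a=\infty$ may be implicit in this literature, but we know of no earlier determination of any full row of Figure 1.

Inclusion problems for teams have been reduced to games [AAFS 01] and, for machines that output only total programs, to weighted trees [Kum 94, Amb 96]. We adopt this general approach. The game below is designed to record how long an index bound remains usable.

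**Definition 2.1** *Fix $a$. A* position *is a nonempty sequence of* layers *$(w_1,m_1),\dots,(w_L,m_L)$, with real* weights *$w_i\ge1$ and integer* counters *$0\le m_i\le a$. Layer $L$ is the* top. *To* merge from $k$ *is to replace layers $k,\dots,L$ by the single layer $(\sum_{i\ge k}w_i,\ \max_{i\ge k}m_i)$.*

Two players, Adversary and Learner, play in rounds. In each round Adversary makes one of two moves.

* **Push.** He pays $1$ and appends the layer $(1,0)$.
* **Split $(k,\theta,\varepsilon)$**, where $1\le k\le L$, $\theta\in[0,1]$ and $\varepsilon\in\{0,1\}$. He merges from $k$. The resulting top layer $(w,m)$ must satisfy $m<a$. Learner then chooses one of two outcomes.
  * *Stall.* Adversary pays $1-\theta$, and the top becomes $(w+1-\theta,\ m+1-\varepsilon)$.
  * *Error.* The top becomes $(w-\theta,\ m+\varepsilon)$. Adversary then either *refills* it, paying $z=\max(0,1-w+\theta)$ and adding $z$ to its weight, or, if $k>1$, merges it with layer $k-1$ for free.

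Informally, weight is probability measured in units of $p$. A layer is a collection of random outputs served by one index bound. Its counter is the number of mindchanges already spent by the machine that uses this bound. The two outcomes are the two ways a conjecture can fail: it gives no value, or it gives a wrong one.

**Definition 2.2** *$C_r(S)$ is the least worst-case total payment with which Adversary can play $r$ rounds from $S$. For the one-layer position $S_0=((1,0))$, put*

$$c(a,N)=1+C_N(S_0),\qquad \pi(a,n)=\frac1{c(a,n+1)}.$$

**Lemma 2.1** *The minimum defining $C_r(S)$ is attained. If $S$ has rational weights, then $C_r(S)$ is rational, is computable from $a,r,S$, and is attained by a strategy in which every $\theta$ is rational.*

**Proof.** A strategy is a tree of depth $r$ in which each inner node has one or two children. Fix its discrete data: the kinds of moves, the values of $k$ and $\varepsilon$, the choices after errors, and which term attains the maximum in each refill. There are finitely many legal possibilities.

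For each possibility, all weights and payments are affine functions, with integer coefficients, of the initial weights and the numbers $\theta$. All constraints are weak linear inequalities. Minimizing the largest payment along a branch is therefore a linear program bounded below by $0$. At least one of these programs is feasible, since Adversary can always push. □

Clearly $c(a,N)$ is nondecreasing in $N$. We now evaluate it.

**Proposition 2.1** *$c(0,N)=N+1$ and $c(1,N)=1+N/2$. For $a\ge2$, $c(a,1)=3/2$ and $c(a,2)=11/6$.*

**Proof.** For $a=0$, only pushes are legal.

Let $a=1$. From any position Adversary can play two rounds for a payment of $1$. He pushes, splits the new layer with $\theta=1$, and merges downward after an error. If $N$ is odd, he first splits $S_0$ with $\theta=1/2$, which costs $1/2$ in either outcome. Hence $C_N(S_0)\le N/2$.

For the converse, we show by induction on $r$ that $C_r(S)\ge\lfloor(r+m)/2\rfloor$, where $m$ is the top counter. This is clear for $r=0$. A push leads to a total of at least $1+\lfloor(r-1)/2\rfloor$. A split requires $m=0$, and Learner can choose the outcome that raises the counter, forcing at least $\lfloor r/2\rfloor$. This proves the claim and settles even $N$. For odd $N$, Learner can make the first round from $S_0$ cost at least $1/2$, and the other rounds at least $(N-1)/2$.

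Let $a\ge2$, so that counters impose no restriction during two rounds. A single layer of weight $1+x$, with $0\le x\le1$, has one-round value

$$\min_\theta\max(1-\theta,\ \theta-x)=(1-x)/2.$$

Thus $c(a,1)=3/2$. In two rounds from $S_0$, an initial push costs at least $1$, while an initial split leads to $\max(1-\theta+\theta/2,\ \theta+1/2)$. The minimum of this expression is $5/6$, attained at $\theta=1/3$. □

**Proposition 2.2** *For every $a$ and $N\ge1$, $c(a,N)\ge(N+5)/4$. For finite $a$, also*

$$c(a,N)\ge\frac{a+1}{4a+2}\,(N+1).$$

**Proof.** In the first $N-1$ rounds, let Learner choose stall exactly when $\theta\le1/2$. Let $A$ be the payment in these rounds and $B$ the weight removed by errors. Then $A+B\ge(N-1)/2$, and the total weight is $T=1+A-B$.

Learner can make the last round cost at least $1-T/2$. This is trivial for a push or if $T\ge2$. Otherwise there is only one layer, and the two outcomes cost $1-\theta$ and at least $1-T+\theta$. Hence

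$$c(a,N)\ge 2+A-T/2=3/2+(A+B)/2\ge(N+5)/4.$$

For the second bound, let Learner toss a fair coin at every split, against an optimal Adversary. Count the creation of $S_0$ as a push costing $1$. Let $P$ and $R$ be the numbers of pushes and splits, so that $P+R=N+1$. Let $A$ and $B$ now refer to the whole play, including this initial push. Then $B\le A$ and $\mathbf E(A+B)\ge \mathbf EP+\mathbf ER/2$.

Exactly one outcome of each split raises the counter. The top counter decreases only at a push, so at most $aP$ such outcomes occur. Thus $\mathbf ER/2\le a\,\mathbf EP$, which gives $\mathbf EP\ge(N+1)/(2a+1)$. Consequently

$$c(a,N)\ge\mathbf EA\ge\frac{N+1+\mathbf EP}{4}\ge\frac{a+1}{4a+2}(N+1).\qquad\square$$

**Proposition 2.3** *If $1\le N\le a$, then $c(a,N)\le N/4+\frac54\ln N+4$.*

**Proof.** Counters impose no restriction during $N\le a$ rounds, so we may take $a=\infty$. Let $V_r(x)$ be the $r$-round value of a single layer of weight $1+x$. For $r\ge1$ put

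$$U_r(x)=\frac{(r-x)^2}{4r}-\ln(x+2)+1+\ln4+\frac54\sum_{i=1}^{r-1}\frac1i .$$

We prove by induction on $r$ that $V_r(x)\le U_r(x)$ for $0\le x\le r+1$.

If $r-1\le x\le r+1$, Adversary makes $r-1$ free splits with $\theta=1$ and then pushes. This costs $1$, whereas $U_r(x)\ge1+\ln(4r)-\ln(r+3)\ge1$. In particular, the claim holds for $r=1$.

It remains to bound $V_{r+1}(x)$ for $0\le x\le r$. Put $y=x+2$, and let Adversary split with

$$\theta=1+U_r'(x)=\frac12+\frac x{2r}-\frac1y=\frac x2\Big(\frac1y+\frac1r\Big).$$

Then $0\le\theta\le x$ and $\theta\le1-1/y$. So a refill is free, both outcomes fall within the induction hypothesis, and $\theta/(y-\theta)\le1/y$. We have $U_r''(\xi)=\frac1{2r}+(\xi+2)^{-2}$. By Taylor's formula, both $1-\theta+U_r(x+1-\theta)$ and $U_r(x-\theta)$ are at most

$$U_r(x)+\theta(1-\theta)+\frac1{4r}+\frac1{2y^2}.$$

Moreover,

$$\theta(1-\theta)=\frac14-\Big(\frac x{2r}-\frac1y\Big)^2\le\frac14-\frac{x^2}{4r^2}+\frac1r-\frac1{y^2}.$$

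Therefore

$$V_{r+1}(x)\le U_r(x)+\frac14-\frac{x^2}{4r^2}+\frac5{4r}\le U_{r+1}(x).$$

Finally, $c(a,N)\le1+U_N(0)\le N/4+\frac54\ln N+4$. □

## 3 Simulation with additional information

The proof of Theorem 1 takes the largest of the randomly produced programs as an index bound. We need bounds that remain valid when new programs appear later. The first lemma supplies them.

Let $\kappa(\sigma)$ be the least $e$ with $\sigma\subseteq\varphi_e$. The relation $\kappa(\sigma)\le b$ is recursively enumerable. The value $\kappa(\sigma)$ does not decrease when $\sigma$ is extended, and it is at most $\min_\varphi f$ if $\sigma\subset f$.

**Lemma 3.1** *Let $M$ be a randomized machine that makes at most one conjecture, and let $\delta>0$ be rational. There is an increasing recursive function $h$, with $h(b)\ge b$, having the following property. If on $\sigma$ the machine $M$ outputs a program for $f\in\mathcal R$ with probability greater than $\delta$, then $\min_\varphi f\le h(\kappa(\sigma))$.*

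**Proof.** We use the classical argument for enumerable trees of bounded width (compare [Cha 76]). Run $M$ on the strings contained in $\varphi_e$. Let $T_e$ consist of the strings $\rho$ such that, with probability greater than $\delta$, this run outputs some $i$ with $\rho\subseteq\varphi_i$. The set $T_e$ is recursively enumerable uniformly in $e$. Incomparable strings correspond to disjoint events, so an antichain in $T_e$ has at most $1/\delta$ elements.

Enumerate $T_e$ and place markers as follows. If the new string $\rho$ is a prefix of a marked string, do nothing. If it properly extends a marked string, move that marker to $\rho$. Otherwise put a new marker on $\rho$. The marked strings always form an antichain, so there are at most $1/\delta$ markers. The union of the positions of marker $j$ is a partial recursive function, with an index $s(e,j)$ computable from $e$ and $j$.

For $e=\kappa(\sigma)$, every prefix of $f$ is in $T_e$ and is eventually a prefix of a marked string. One marker serves infinitely many of these prefixes, so $f=\varphi_{s(e,j)}$ for some $j$. Take $h(b)=b+\max\{s(e,j):e\le b,\ j\le\lceil1/\delta\rceil\}$. □

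**Theorem 4** *If $p>\pi(a,n)$, then $EX_a^+\cap randFIN(p)\subseteq EX_n$.*

**Proof.** Let $F$ witness $\mathcal U\in EX^+_a$. Let $M$ witness $\mathcal U\in randFIN(p)$, and stop it after its first conjecture. Put $N=n+1$ and $c=c(a,N)$. Choose positive rationals $q$ and $\eta$ with

$$1/q<c,\qquad p/q>1+N\eta.$$

Take $h$ from Lemma 3.1 with $\delta=q\eta$, and write $h^j$ for its $j$-th iterate.

Identify the coin sequences of $M$ with points of $[0,1)$. The *weight* $W(X)$ of a set $X$ is its measure divided by $q$. A *block* is a finite union of half-open intervals with rational endpoints. A block is *decided on $\sigma$* if, for each of its points, $M$ outputs a program on $\sigma$. It then has finitely many programs, and each is output on a sub-block.

*Certificates.* Let $0\le r\le N$. A *certificate of rank $r$ on $\sigma$* consists of:

* disjoint blocks $D,P_1,\dots,P_L$, where $1\le L\le N+1-r$;
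* prefixes $\tau_1,\dots,\tau_L$ of $\sigma$;
* bounds $b_1\le\dots\le b_L$ and counters $m_1,\dots,m_L$.

These data must satisfy four conditions.

* **(C1)** $D$ is decided on $\sigma$, and each of its programs converges at some $x<|\sigma|$ to a value other than $\sigma(x)$.
* **(C2)** Each $P_i$ is decided on $\tau_i$, and $h^{2r}(\kappa(\tau_i))\le b_i$.
* **(C3)** Each $F(b_i,\cdot)$ outputs at least $m_i+1$ conjectures on $\sigma$.
* **(C4)** $S=((W(P_i),m_i))_{i\le L}$ is a position, and $u+C_r(S)\ge c$, where $u=W(D)+\sum_iW(P_i)$.

By Lemma 2.1, the certificates are recursively enumerable. There is none of rank $0$, because $u\le1/q<c$. Every $f\in\mathcal U$ has one of rank $N$ on a sufficiently long prefix. To obtain it, take $D=\emptyset$, one decided block of weight $1$, the counter $0$, and the bound $h^{2N}(\min_\varphi f)$.

*The program of a certificate.* Consider a certificate of rank $r+1$ on $\sigma$. Call $k\le L$ *admissible* if $h^{2r+1}(\kappa(\sigma))\le b_k$. Put $Q_k=P_k\cup\dots\cup P_L$ and $\bar m_k=\max_{i\ge k}m_i$. Let $i(k)$ be the least $i\ge k$ with $m_i=\bar m_k$. Let $d_k$ be conjecture number $\bar m_k+1$ of $F(b_{i(k)},\cdot)$ on $\sigma$.

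On input $x$, the program of the certificate searches for an admissible $k$ and a value $v$ satisfying (A) or (B), and outputs the first $v$ found.

* **(A)** $\bar m_k=a$ and $\varphi_{d_k}(x)=v$.
* **(B)** $\bar m_k<a$, and there are $\varepsilon\in\{0,1\}$ and a block $X\subseteq Q_k$, possibly empty, of weight $\theta\le1$, such that:
  1. every program of $X$ has value $v$ at $x$;
  2. if $\varepsilon=1$, then $\varphi_{d_k}(x)=v$;
  3. each of Adversary's options after an error in the split $(k,\theta,\varepsilon)$ from $S$ has a payment $z$ and a resulting position $S'$ with $u+z+C_r(S')\ge c$.

All these conditions are recursively enumerable.

**Claim.** *Suppose that $\sigma\subset f\in\mathcal U$ and that no prefix of $f$ carries a certificate of rank $r$. Then this program computes $f$.*

Let $G$ be the set of points for which $M$, reading $f$, outputs a program for $f$. Then $W(G)>1+N\eta$ and $G\cap D=\emptyset$. Put $G'=G\setminus Q_1$. This set is an increasing union of blocks decided on prefixes of $f$. It therefore contains such a block of any rational weight $z$ with $0\le z<W(G')$. We call these blocks, and the empty block, *fresh*.

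Call layer $i$ *heavy* if $W(G\cap P_i)>\eta$. Suppose that no layer is heavy. Then $W(G')>1$, since $L\le N$. Append a fresh block of weight $1$, with counter $0$ and bound $\max(b_L,h^{2r}(\min_\varphi f))$. The new position $S'$ results from a push, so

$$u+1+C_r(S')\ge u+C_{r+1}(S)\ge c.$$

This gives a certificate of rank $r$ on a long prefix of $f$, contrary to the assumption.

Hence there is a least heavy layer $g$. The layers below it are not heavy, so

$$W(G\cap Q_g)+W(G')>1.\tag{1}$$

Lemma 3.1 gives $\min_\varphi f\le h(\kappa(\tau_g))\le h(\kappa(\sigma))$. The first of these inequalities yields

$$h^{2r+1}(\kappa(\sigma))\le h^{2r+1}(\min\nolimits_\varphi f)\le h^{2r+2}(\kappa(\tau_g))\le b_g,$$

so every $k\ge g$ is admissible. The second yields

$$h^{2r}(\min\nolimits_\varphi f)\le b_k\quad\text{for every admissible }k.\tag{2}$$

Inequality (2) has two consequences for an admissible $k$.

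First, $F(b_{i(k)},\cdot)$ identifies $f$. So if $d_k$ is incorrect, then $\bar m_k<a$ and this machine makes a further conjecture on $f$.

Second, we may replace layers $k,\dots,L$ by one layer with any block decided on a prefix of $f$ and any bound $b_i$ with $i\ge k$. The bounds remain ordered, and (C2) holds for rank $r$. Whenever we merge layers below, we keep the bound of a layer with the largest counter, which preserves (C3).

*The program gives no wrong value.* Suppose that it outputs $v\ne f(x)$, using $k$. By the first consequence, it did not use (A). So it used (B), with some $X$, $\theta$ and $\varepsilon$.

All programs of $X$ converge to a wrong value at $x$, so we move $X$ into $D$. Replace layers $k,\dots,L$ by the block $Q_k\setminus X$, with bound $b_{i(k)}$ and counter $\bar m_k+\varepsilon$. Condition (C3) holds on a long prefix of $f$, because $d_k$ is incorrect if $\varepsilon=1$.

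If $g<k$, merge this layer with layer $k-1$, which is admissible. If $g\ge k$, then $Q_k\setminus X\supseteq G\cap Q_g$. In that case (1) provides a fresh block of weight $\max(0,1-W(Q_k\setminus X))$, and we add it to the layer.

In either case we have carried out one of Adversary's options after an error, and $u$ has grown by exactly his payment. Item 3 of (B) gives (C4). Thus a long prefix of $f$ carries a certificate of rank $r$, a contradiction.

*The program halts on every $x$.* If $\bar m_g=a$, then $d_g$ is correct and (A) applies. Suppose that $\bar m_g<a$. The set $G\cap Q_g$ is a block. Choose a sub-block $X$ of weight $\theta=\min(1,W(G\cap Q_g))$. Let $\varepsilon=1$ if $d_g$ computes $f$, and $\varepsilon=0$ otherwise. Items 1 and 2 of (B) hold with $k=g$ and $v=f(x)$.

By (1), there is a fresh block of weight $1-\theta$. Replace layers $g,\dots,L$ by its union with $Q_g$, with bound $b_{i(g)}$ and counter $\bar m_g+1-\varepsilon$. The resulting position $S''$ is the stall outcome of the split $(g,\theta,\varepsilon)$. Conditions (C1)–(C3) hold for rank $r$ on a long prefix of $f$. Hence (C4) fails, that is,

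$$u+1-\theta+C_r(S'')<c.$$

If item 3 also failed, Adversary could make this split and pay less than $c-u$ in total after either outcome. That would contradict $u+C_{r+1}(S)\ge c$. So (B) applies, and the Claim is proved.

*The deterministic machine.* For $r=N,N-1,\dots,1$ in turn, the machine searches for a certificate of rank $r$ on a prefix of its input and outputs the program of that certificate. On $f\in\mathcal U$ it makes between $1$ and $N$ conjectures. If the last comes from rank $r+1$, then no prefix of $f$ carries a certificate of rank $r$. By the Claim, the last conjecture is correct. □

## 4 The exact extent of the incompatibility

We now turn a strategy of Adversary into a class of functions. A push is realized by branching to a string that no small program computes. This device appears in the proof of Theorem 10 of [FKS 96]; see [HR 14] for related uses of index bounds.

**Theorem 5** *For all $a$ and $n$ there is a class $\mathcal U$ such that:*

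1. *$\mathcal U\notin EX_n$,*
2. *$\mathcal U\in randFIN(\pi(a,n))$,*
3. *$\mathcal U\in EX_a^+$.*

**Proof.** Put $N=n+1$ and $c=c(a,N)$. Fix an optimal rational strategy for $N$ rounds from $S_0$. Let $\nu$ be a common denominator of all the numbers occurring in it. Let $M_0,M_1,\dots$ list the deterministic machines, each stopped after its $N$-th conjecture. For every $e$ we run a construction, uniformly in $e$, that determines a function $f_e$ with $f_e(0)=e$. The class is $\mathcal U=\{f_e:e\in\mathbb N\}$.

*Tokens.* The construction creates tokens. A token holds a string, initially empty, which can only be extended. By the s-m-n theorem, we can effectively assign to each token a program for the union of its strings. A token is either a *voter* or a *$b$-guide* for some $b\in\mathbb N$. Voters will be output by the randomized machine, and $b$-guides by the machine that receives the bound $b$.

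*Phases.* The construction is a succession of phases, which we also arrange in a tree. A phase of depth $r\le N$ has a *root* string. It corresponds to an $r$-round play of the strategy, ending in some position $((w_i,m_i))_{i\le L}$. It also has a *stack* of $L$ disjoint finite sets of tokens, one for each layer. The $i$-th set contains $\nu w_i$ voters.

Each layer $i\ge2$ has a *guard* $(\rho_i,t_i)$, where $\rho_i$ is a prefix of the root. The guard is *broken* when we discover some $j\le t_i$ with $\rho_i\subseteq\varphi_j$. Merging from $k$ unites the corresponding token sets, keeps the guard of layer $k$ if there is one, and discards the higher guards.

Only tokens of the top layer are *active*. All of its guides are active. So are all of its voters, except in the stall phases described below.

The first phase has depth $0$, root $(e)$, and one layer of $\nu$ new voters. A step counter $s$ runs through all phases. Each phase begins with $\sigma$ equal to its root and repeats the following step.

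**Step.** Increase $s$ and append $0$ to $\sigma$. For each $b\le s$ that has no $b$-guide in the stack, create one in the top layer. Extend all active tokens to $\sigma$. Then test (E1), (E2) and (E3), allowing $s$ steps for each computation of $\varphi$. The first event that holds ends the phase.

**(E1)** *The depth $r$ is less than $N$, and $M_e$ has made at least $r+1$ conjectures on $\sigma$.* Let $d$ be conjecture number $r+1$. Start a child phase according to the next move of the strategy.

* For a push, record the stack and put $t=\max(s,d)$. The child has root $\sigma0$. Its stack is the recorded one, followed by a layer of $\nu$ new voters with guard $(\sigma0,t)$.
* For a split $(k,\theta,\varepsilon)$, merge from $k$ and record the merged stack. Choose a set $X$ of $\nu\theta$ voters in its top layer. The child is a *stall phase* with root $\sigma0$. Add $\nu(1-\theta)$ new voters to its top layer. Its active voters are these new ones and the members of $X$. If $\varepsilon=0$, leave the guides of the top layer out of the child's stack.

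**(E2)** *This is a stall phase with root $\sigma'0$, and $\varphi_d(|\sigma'|)=0$ for the conjecture $d$ that started it.* Start a sibling phase with root $\sigma'1$, corresponding to the error outcome. Take the recorded merged stack and delete $X$. If $\varepsilon=1$, also delete the guides of its top layer. Then refill with new voters or merge downward, as the strategy prescribes.

**(E3)** *Some guard $(\sigma'v,t)$ in the stack is broken.* Take the lowest such guard. It stems from a push at the end of an ancestor phase with final string $\sigma'$. Start another child of that ancestor as in (E1), but with root $\sigma'(v+1)$ and guard $(\sigma'(v+1),t)$. The number $t$ is unchanged.

**End of the step.**

*The construction is well defined.* The following invariant holds throughout.

> (∗) For each layer $i\ge2$ of the current stack, layers $1,\dots,i-1$ form the stack recorded at the push from which its guard stems. None of their tokens has been extended since that recording.

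Indeed, a step affects only the top layer. A push establishes (∗) for its new guard. A split or (E2) changes no layer below the resulting top and introduces no guard. Event (E3) retains exactly the layers below the broken guard.

It follows by induction that, when a phase starts, every token in its stack holds a prefix of its root. This is immediate for (E1), and it follows from (∗) for (E3). For (E2), the only tokens of the recorded stack that were extended in the stall phase are those of $X$ and, if $\varepsilon=1$, the top guides. All of these are deleted. Hence every required extension is possible.

*There is a last phase.* The tree has depth at most $N$. A split has at most two children. A push with parameter $t$ has at most $t+2$ children, since one program cannot break the guards for two different values of $v$. So the tree is finite, and its last phase runs forever. Let $\rho$ be the root of that phase, and put $f_e=\rho0^\infty$.

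Siblings have incomparable roots, and the last phase has no children. Therefore the phases whose roots are prefixes of $f_e$ are exactly those on the branch from the first phase to the last. We call this the *true branch*.

*Assertion 1.* Let $r$ be the depth of the last phase. Since (E1) never occurs in it, $M_e$ makes exactly $r$ conjectures on $f_e$. If $r=0$, then $M_e$ fails. Otherwise let $d$ be its last conjecture, and let $\sigma'$ be the final string of the parent phase.

* If the last phase comes from a push, its top guard is never broken and $d\le t$. Hence $\rho\not\subseteq\varphi_d$.
* If it is a stall phase, then $f_e(|\sigma'|)=0$, while $\varphi_d(|\sigma'|)$ is undefined or nonzero.
* If it comes from an error, then $f_e(|\sigma'|)=1$ and $\varphi_d(|\sigma'|)=0$.

So $M_e$ fails on $f_e$ for every $e$, and $\mathcal U\notin EX_n$.

*Assertion 2.* Given $f$, run the construction for $e=f(0)$. List the voters created for those phases whose roots are prefixes of $f$. The true branch follows a play of the strategy, so for $f=f_e$ the list has at most $\nu c$ entries. At least $\nu$ of them are active in the last phase and therefore compute $f_e$. Choose $j\in\{1,\dots,\nu c\}$ uniformly at random, and output the $j$-th entry if it appears. This succeeds with probability at least $1/c=\pi(a,n)$.

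*Assertion 3.* Given $b$ and $f$, run the same construction. Output, in order, the $b$-guides created in those phases whose roots are prefixes of $f$.

Follow the true branch of $f_e$. A $b$-guide is eventually created on it, because the last phase has infinitely many steps. From then on the stack contains exactly one $b$-guide after each step, namely the one most recently created on this branch.

In passing from a parent to its child, this guide is dropped only if the counter of its layer is raised. Its replacement is then created at the first step of the child, in a top layer whose counter is at least the raised value. Merging never lowers the counter of the layer containing a token. Hence the guide is replaced only finitely often, and at most $a$ times.

Now let $b\ge\min_\varphi f_e$. Suppose that the final $b$-guide lies below the top layer $L$ of the last phase. By (∗), it already existed at the push that fixed $t_L$, so $b\le t_L$. But $\rho_L\subset f_e$ and the guard $(\rho_L,t_L)$ is never broken, so $\min_\varphi f_e>t_L$. This is a contradiction. The final $b$-guide is therefore active in the last phase, and it computes $f_e$. □

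The simulation and the diagonalization meet at the same probability, which gives the main result.

**Theorem 6** *For all $a\in\mathbb N\cup\{\infty\}$, $n\in\mathbb N$ and $0<p\le1$,*

$$EX_a^+\cap randFIN(p)\subseteq EX_n\quad\Longleftrightarrow\quad p>\pi(a,n).$$

*The number $\pi(a,n)$ is rational and computable from $a$ and $n$. Moreover:*

1. *$\pi(0,n)=1/(n+2)$ and $\pi(1,n)=2/(n+3)$. For $a\ge2$, $\pi(a,0)=2/3$ and $\pi(a,1)=6/11$.*
2. *$n_\infty(p)=4/p-O(\log(1/p))$ as $p\to0$.*
3. *For finite $a$, the limit $\lambda_a=\lim_{p\to0}p\,n_a(p)$ exists and satisfies $\lambda_a\le4-2/(a+1)$. As $a\to\infty$, $\lambda_a\ge4-O((\log a)/a)$.*

**Proof.** The equivalence follows from Theorems 4 and 5. Lemma 2.1 gives rationality and computability, and Proposition 2.1 gives part 1.

Put $N=n_a(p)+1$. By the equivalence,

$$c(a,N-1)\le1/p<c(a,N).\tag{3}$$

For $a=\infty$, Propositions 2.2 and 2.3 turn this into $4/p-5\ln N-16<N\le4/p$, which proves part 2.

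For part 3, observe that $c(a,N+N'+1)\le c(a,N)+c(a,N')$ for all $N$ and $N'$. Indeed, Adversary can play $N$ rounds optimally, push, and then play $N'$ rounds optimally without touching the older layers. By Fekete's lemma on subadditive sequences, $c(a,N)/(N+1)$ converges to its infimum $\gamma_a$. Proposition 2.2 gives $\gamma_a\ge(a+1)/(4a+2)$. Proposition 2.3 with $N=a$ gives $\gamma_a\le1/4+O((\log a)/a)$. By (3), $\lambda_a=1/\gamma_a$. □

Within $FIN^+$, the collapse in Theorem 1 extends to an equality at every success probability and every finite mindchange bound.

**Corollary 4.1** *For all $m$ and $p$,*

$$FIN^+\cap randEX_m(p)=FIN^+\cap EX_{\lfloor(m+1)/p\rfloor-1}.$$

*Different values of $\lfloor(m+1)/p\rfloor$ give different identification types.*

**Proof.** Put $k=\lfloor(m+1)/p\rfloor$. Given a $randEX_m(p)$ machine, choose $j\in\{1,\dots,m+1\}$ uniformly and output only its $j$-th conjecture. This succeeds with probability at least $p/(m+1)>1/(k+1)=\pi(0,k-1)$, so Theorem 6 gives one inclusion.

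Conversely, given an $EX_{k-1}$ machine, choose a uniformly random $(m+1)$-element subset of $\{1,\dots,k\}$ and output only the conjectures with those numbers. The final conjecture is kept with probability $(m+1)/k\ge p$.

In particular, $FIN^+\cap EX_k=FIN^+\cap randFIN(1/(k+1))$. By Theorem 6, this type is not contained in $EX_{k-1}$. □

We finish with the range of probabilities considered in [FKS 96].

**Corollary 4.2** *The least $n$ with $randFIN(p)\subseteq EX_n$ is $0$ for $p>2/3$, is $1$ for $6/11<p\le2/3$, and is $2$ for $1/2<p\le6/11$.*

**Proof.** By Theorem 2, this number is $n_\infty(p)$. Apply Theorem 6, noting that $\pi(\infty,2)\le1/2$ by Proposition 2.2. □

Thus the bound $n$ in Theorem 5 of [FKS 96] can be replaced by $\min(n,2)$. Theorem 6 of that paper asserts, without proof, that $randFIN(\frac{n+1}{2n+1})\not\subseteq EX_{n-1}$ for every $n\ge1$. By Corollary 4.2, that assertion as printed holds only for $n=1$.
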